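# An Approximability Trichotomy for Preprocessing and Sensor Selection in Processing Networks with Reliable Links and Full-Rank Process Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a processing network, a sensor improves its accuracy by computing longer, and every active sensor slows down the fusion center. Ballotta, Schenato, and Carlone asked how to choose the sensors and their preprocessing delays so as to minimize the real-time estimation error. We classify the approximability of this problem for every fixed discrete-time linear plant with positive definite process noise, assuming reliable links and finite lists of preprocessing options. Let $p$ be a given upper bound on the optimal error. First, Lyapunov stable plants admit a polynomial-time approximation scheme. Unless P = NP, the only other plants that do are scalar ones and planar ones with nonreal eigenvalues. Second, the remaining plants without a nontrivial Jordan block on the unit circle admit ratio $O(\log^3p)$. Third, plants with such a block admit ratio $O(p^\eta)$, but ratio $2^{(\log p)^{1-\eta}}$ is NP-hard, for every $\eta\in(0,1)$. This last bound uses delays written in binary, and it holds for the four-state vehicle of the original paper under its own noise law. The algorithms rest on a structural result: a bounded number of latency classes always suffices for near-optimal estimation if and only if the plant is Lyapunov stable.

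## I. Introduction

A camera that runs a larger detector reports a better position fix, and reports it later. When many such devices feed one estimator, each additional data stream also lengthens the fusion step. Ballotta, Schenato, and Carlone [1] combined these effects into one design problem: select the active sensors and their preprocessing delays to minimize the steady-state error on the current state. They solved a homogeneous scalar case, proposed a greedy heuristic for the general case, and left suboptimality bounds open. Behind their question lies a more basic one: *for which plants can a near-optimal design be computed at all?*

Vehicle tracking shows why the plant matters. Suppose that an accurate position fix arrives very late, and that velocity sensors must bridge the time since it was taken. Recent motion is known only from fast, noisy sensors, while older motion can be recovered from slow, accurate ones. Errors add up along the way, so every time scale needs an adequate sensor. Choosing the preprocessing delays then amounts to assigning sensors to time scales. The number of scales is unbounded even though the state has four components.

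**Related work on latency-aware sensing** includes the scalar analysis in [2], the co-design of processing and scheduling for agents that monitor separate processes [3], and a reinforcement-learning approach to switching between raw and processed data [4]. To our knowledge, no approximation guarantee was known for the heterogeneous problem of [1].

**Related work on sensor selection and experimental design** mostly leaves latency out. Budgeted sensor selection for Kalman filtering is NP-hard [5] and has no constant-factor approximation unless P = NP [6]. Greedy selection has instance-dependent guarantees [7]; see [8] for a recent survey. Choosing one option per sensor is a partition constraint. Under such constraints, static A- and E-optimal design are inapproximable [9], but they admit an approximation scheme in fixed dimension [10]. The hardness results in [5], [6], [9] let the dimension grow. Here the whole plant is fixed, and hardness comes from latency.

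**This paper makes three contributions**, all for reliable links and positive definite process noise. First, we bound the number of distinct latencies that a network needs, in terms of the Jordan structure of the plant (Section III). Second, we turn these bounds into approximation algorithms (Section IV). Third, we prove hardness results that separate three types of plants and determine exactly which plants admit an approximation scheme, unless P = NP (Section V). The classification is stated in Section II. Section VI returns to the vehicle model and the greedy heuristic of [1].

Several tools are borrowed: dynamic programming over rounded sums [11], maximum-volume bases [12], the guessing of a normalization [10], log-determinant counting [13], and Riccati doubling [14]. Our covering gadget is in the spirit of hardness proofs for interval selection [15].

## II. Optimal Estimation in Processing Networks: Formulation and Classification

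### A. Network Model

We use the model of [1] without packet losses or multi-rate sampling.

**Dynamical system:** The *plant* is
$$x_{k+1}=Ax_k+w_k,\qquad x_k\in\mathbb R^n,$$
with white noise $w_k\sim\mathcal N(0,Q)$. The matrices $A$ and $Q\succ0$ are rational and fixed, and $q\doteq\lambda_{\min}(Q)$.

**Nodes:** There are $N$ sensors with independent white Gaussian noises. Sensor $i$ has an output matrix $C_i$ and a finite list of *modes*. Mode $e$ has a preprocessing delay $\tau_e\ge1$, a noise covariance $R_i(\tau_e)$, and an information matrix $\Gamma_e\doteq C_i^TR_i(\tau_e)^{-1}C_i$. The main example in [1] is $R_i(\tau)=(b_i/\tau)I$.

**Communication network:** The data of mode $e$ reach the center after $d_e$ steps, the sum of the preprocessing and communication delays.

**Fusion center:** Mode $e$ has a fusion delay $f_e\ge0$. All delays are integers. A *design* $D$ contains at most one mode per sensor, and its total fusion delay is $F(D)\doteq\sum_{e\in D}f_e$. The estimate of $x_k$ uses the measurements of $e\in D$ taken up to time $k-d_e-F(D)$.

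**Definition 1 (Profile).** A *profile* is a nondecreasing, eventually constant sequence of positive semidefinite matrices $\Gamma(t)$, $t\ge0$, with $\Gamma(0)=0$. The profile of a design is
$$\Gamma_D(t)\doteq\sum_{e\in D:\ d_e+F(D)\le t}\Gamma_e .$$

Thus $\Gamma(t)$ is the information in the available measurements of *age* $t$. Let $P(\Gamma)$ be the steady-state error covariance of the Kalman filter on the current state, and let $\operatorname{cost}(\Gamma)\doteq\operatorname{tr}P(\Gamma)$. The cost is infinite if the error diverges. Since $Q\succ0$, it does not depend on the initial covariance.

### B. The Problem and Its Three Types

**Problem 1 ([1, Problem 1]).** Given the sensors, find a design $D$ that minimizes $\operatorname{cost}(\Gamma_D)$.

The minimum is denoted by OPT. The input consists of rational numbers in binary and includes a number $p\ge2$ with $\mathrm{OPT}\le p$. Its length is $S$. Logarithms are in base two. Constants hidden in $O(\cdot)$, $\lesssim$, and $\precsim$ depend only on the plant.

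**Definition 2 (Plant types).** A plant is *Lyapunov stable* if $\sup_k\|A^k\|<\infty$. It is of

- *type I* if it is Lyapunov stable, or $n=1$, or $n=2$ and $A$ has nonreal eigenvalues;
- *type III* if $A$ has a Jordan block of size at least two with eigenvalue on the unit circle;
- *type II* otherwise.

Random walks and undamped oscillators are of type I. The linearized inverted pendulum is of type II, and the double integrator is of type III.

**Theorem 1 (Trichotomy).** *Fix a plant with $Q\succ0$ and a number $\eta\in(0,1)$. The following hold for Problem 1.*

1. *Type I: for every fixed $\varepsilon>0$, ratio $1+\varepsilon$ is achievable in polynomial time.*
2. *Type II: ratio $O(\log^3p)$ is achievable in polynomial time, and ratio $1+\varepsilon_0$ is NP-hard for an absolute constant $\varepsilon_0>0$.*
3. *Type III: ratio $O(p^\eta)$ is achievable in polynomial time, and ratio $2^{(\log p)^{1-\eta}}$ is NP-hard.*

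*For all three types and $\varepsilon\in(0,1]$, ratio $1+\varepsilon$ is achievable in time $(S/\varepsilon)^{O(\log(p/\varepsilon)/\varepsilon)}$.*

The algorithmic statements are proved in Section IV and the hardness statements in Section V.

## III. Analysis of Latency Classes

### A. A Variational Form of the Cost

A *trajectory* is a square-summable sequence $g=(g_t)_{t\ge0}$ in $\mathbb R^n$, indexed by age. Write $\|g\|^2\doteq\sum_t|g_t|^2$, $|v|_M^2\doteq v^TMv$, and $\partial g_t\doteq g_t-Ag_{t+1}$. The *energy* of $g$ is
$$E_\Gamma(g)\doteq W(g)+\sum_t|g_t|^2_{\Gamma(t)},\qquad W(g)\doteq\sum_t|\partial g_t|^2_{Q^{-1}} .$$
Define the matrix $J(\Gamma)$ by $\xi^TJ(\Gamma)\xi\doteq\inf\{E_\Gamma(g):g_0=\xi\}$.

**Lemma 1.** *The cost is finite if and only if $J(\Gamma)\succ0$, and then $P(\Gamma)=J(\Gamma)^{-1}\succeq Q$.*

*Proof.* See Appendix A. ∎

Two consequences are used throughout. First, $\|P(\Gamma)\|\le p$ if and only if $|g_0|^2\le pE_\Gamma(g)$ for all $g$. Second, if $\Gamma'\succeq\theta\Gamma$ at every age and $0<\theta\le1$, then $P(\Gamma')\preceq P(\Gamma)/\theta$.

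**Definition 3 (Latency classes).** For a finite set of ages $\mathcal T$, let
$$\Gamma^{\mathcal T}(t)\doteq\Gamma(\max\{s\in\mathcal T:s\le t\}),$$
with value zero if no such $s$ exists.

This operation postpones each sensor to the next age in $\mathcal T$ and discards the sensors slower than $\max\mathcal T$. For example, $\Gamma^{[0,H]}$ only discards the sensors slower than $H$.

**Lemma 2 (Localization).** *Let $\|P(\Gamma)\|\le p$, and let $H\ge4p/q$ be an integer.*

*(i) Every trajectory satisfies $\|g\|^2\le(20p^2/q)\,E_{\Gamma^{[0,H]}}(g)$.*

*(ii) If a profile $\Gamma'$ satisfies $\Gamma'(t)\succeq\Gamma(t)-\delta I$ for all $t$, then $J(\Gamma')\succeq(1-20\delta p^2/q)J(\Gamma)$.*

*(iii) For every $g$ there is a trajectory $g'$, with $g_0'=g_0$ and $g_t'=0$ for $t\ge H$, such that*
$$E_\Gamma(g')\le\Big(1+\frac{5p}{qH}\Big)^2E_{\Gamma^{[0,H]}}(g).$$
*In particular, $P(\Gamma^{[0,H]})\preceq(1+5p/(qH))^2P(\Gamma)$.*

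*Proof.* See Appendix A. ∎

### B. How Many Classes Are Needed

**Theorem 2 (Number of latency classes).** *Fix a plant with $Q\succ0$. Let $\operatorname{cost}(\Gamma)\le p$, $p\ge2$, and $\varepsilon\in(0,1]$.*

*(a) If the plant is Lyapunov stable, some $\mathcal T$ with $|\mathcal T|=O(\varepsilon^{-2})$ satisfies $\operatorname{cost}(\Gamma^{\mathcal T})\le(1+\varepsilon)\operatorname{cost}(\Gamma)$.*

*(b) If the plant is not of type III, some $\mathcal T$ with $|\mathcal T|\le n$ satisfies $P(\Gamma^{\mathcal T})\precsim(\log^3p)P(\Gamma)$.*

*(c) For every plant and every $\rho>1$, some $\mathcal T$ with $|\mathcal T|=O(\log(\rho p/\varepsilon)/\log\rho)$ satisfies $P(\Gamma^{\mathcal T})\preceq(1+\varepsilon)^2\rho P(\Gamma)$.*

*(d) If the plant is not Lyapunov stable, then for every $L\ge1$ the ratio $\min_{|\mathcal T|\le L}\operatorname{cost}(\Gamma^{\mathcal T})/\operatorname{cost}(\Gamma)$ is unbounded over profiles of finite cost.*

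*Proof.* See Appendix B for (a)–(c) and Appendix E for (d). ∎

These bounds involve the sensors only through $p$. In case (a), the error grows at most linearly during open-loop prediction, so latency matters on a single time scale. In case (b), many scales can contribute, but their information roughly adds up, and the best $n$ of them retain a polylogarithmic share. For type III plants, it is the errors of different scales that can add up, so neglecting one scale can ruin the estimate.

## IV. An Approximation Algorithm for Selection

Algorithm 1 guesses the latency classes of an optimal design and matches the information in each class. It never rounds the fusion delay, because the cost can depend on that delay exponentially.

**Lemma 3 (Short lists of designs).** *Let $\varepsilon\in(0,1)$. Suppose each mode $e$ carries rational positive semidefinite $n\times n$ matrices $G_{e,1},\dots,G_{e,L}$, and set $G_j(D)\doteq\sum_{e\in D}G_{e,j}$. In time $(S/\varepsilon)^{O(L)}$, times a polynomial in the bit length of these matrices, one can compute a list of designs with the following property. For every design $D^*$, some listed $D$ has $F(D)\le F(D^*)$ and*
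$$(1-\varepsilon)G_j(D^*)\preceq G_j(D)\preceq(1+\varepsilon)G_j(D^*)\qquad\text{for all }j.$$

**Lemma 4 (Cost evaluation).** *Given $D$ and $\bar p\ge2$, the number $\min\{\operatorname{cost}(\Gamma_D),\bar p\}$ can be computed within a factor $1+\varepsilon$ in time polynomial in $S$, $\log\bar p$, and $1/\varepsilon$.*

Both lemmas are proved in Appendix C.

> **Algorithm 1: Selection by latency classes**
>
> **Input:** the sensors, a number of classes $L$, a target ratio $\alpha\ge1$, and $\varepsilon\in(0,1/4]$.
>
> 1. For every $L$-tuple $(\theta_1,\dots,\theta_L)$ of values among the delays $d_e$, perform steps 2 and 3.
> 2. Set $G_{e,j}=\Gamma_e$ if $d_e\le\theta_j$, and $G_{e,j}=0$ otherwise.
> 3. Compute the list of Lemma 3, and evaluate its designs by Lemma 4 with $\bar p=4\alpha p$.
> 4. Return the design with the smallest evaluation.

**Theorem 3.** *Let $D^*$ be optimal, and suppose that $\operatorname{cost}(\Gamma_{D^*}^{\mathcal T})\le\alpha\,\mathrm{OPT}$ for some $|\mathcal T|\le L$. Then Algorithm 1 returns a design of cost at most $(1+O(\varepsilon))\alpha\,\mathrm{OPT}$, in time $(S/\varepsilon)^{O(L)}\operatorname{poly}(\log2\alpha)$.*

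*Proof.* For $t_j\in\mathcal T$, let $\theta_j$ be the largest $d_e$, $e\in D^*$, with $d_e+F(D^*)\le t_j$. Ages without such a mode can be ignored, and the tuple can be padded by repetitions. Lemma 3 gives a listed design $D$ with $F(D)\le F(D^*)$. For $t\ge t_j$,
$$\Gamma_D(t)\succeq G_j(D)\succeq(1-\varepsilon)G_j(D^*)=(1-\varepsilon)\Gamma_{D^*}(t_j).$$
Hence $\Gamma_D\succeq(1-\varepsilon)\Gamma_{D^*}^{\mathcal T}$, and $D$ costs at most $\alpha\,\mathrm{OPT}/(1-\varepsilon)$. Evaluation loses a further factor $(1+\varepsilon)^2$, and the resulting bound is below $\bar p$. ∎

The two low-dimensional families in type I need a separate argument, in view of Theorem 2(d).

**Proposition 1.** *Let $n=1$, or let $n=2$ with nonreal eigenvalues, and suppose that $A$ has spectral radius greater than one. Then ratio $1+\varepsilon$ is achievable in time $(S/\varepsilon)^{O(\varepsilon^{-3})}$.*

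*Proof.* See Appendix C. ∎

The algorithmic statements of Theorem 1 now follow from Theorem 3, after rescaling $\varepsilon$:

- for type I, use Theorem 2(a) or Proposition 1;
- for type II, use Theorem 2(b);
- for type III, use Theorem 2(c) with $\varepsilon=1$ and $\rho=p^\eta$, which gives $L=O(1/\eta)$;
- for the final statement, use Theorem 2(c) with $\rho=1+\varepsilon$.

**Remark 1 (Few distinct delays).** If the $d_e$ take a bounded number of values, Theorem 3 applies with $\alpha=1$ and bounded $L$. Algorithm 1 is then a fully polynomial approximation scheme for every fixed plant.

## V. Hardness of Approximation

**Theorem 4.** *Fix a plant with $Q\succ0$ and a number $\eta\in(0,1)$. The following hold even without fusion delays.*

*(a) For type III, ratio $2^{(\log p)^{1-\eta}}$ is NP-hard, even if $R_i(\tau)=(b_i/\tau)I$ on every list of modes.*

*(b) For type II, ratio $1+\varepsilon_0$ is NP-hard for an absolute constant $\varepsilon_0>0$, even if all delays are polynomially bounded and every $R_i(\tau)$ is a decreasing multiple of the identity.*

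*Proof.* See Appendix D. ∎

Both reductions divide the age axis into slots. A mode is useful from the slot in which it arrives until the slot in which its accuracy becomes insufficient, so it covers an interval of slots. For type III, one uncovered slot makes the error large. For type II, the information on an unstable component is proportional to the number of covered slots.

**Remark 2 (Dynamic range).** Both reductions use exponentially large $p$, and (a) also uses exponentially large delays. A large range is necessary: for polynomially bounded $p$, Theorem 1 gives a quasi-polynomial approximation scheme for every fixed plant.

## VI. Vehicle Tracking and Greedy Selection

Theorem 4 is free to choose the list of modes of each sensor. For the vehicle simulated in [1], this freedom is not needed.

**Theorem 5.** *Let $A=\operatorname{diag}(A_0,A_0)$ with $A_0=\left[\begin{smallmatrix}1&\Delta\\0&1\end{smallmatrix}\right]$ and $\Delta>0$, and let $Q\succ0$ have the same block structure. Suppose every sensor may use any positive integer $\tau$, with $R_i(\tau)=(b_i/\tau)I$, a constant communication delay, and no fusion delay. Then ratio $2^{(\log p)^{1-\eta}}$ is NP-hard for every $\eta\in(0,1)$.*

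*Proof.* See Appendix F. ∎

The heuristic of [1] starts from the best single sensor, and adds a sensor only if the cost decreases. Its ratio is unbounded even on a type I plant.

**Example 1.** Let $A=\operatorname{diag}(1,0)$, $Q=I$, and $\theta\to0$. Take three sensors with noise variance $1/\tau$, no communication delay, unit fusion delay, and
$$C_1=(\theta,\,0),\qquad C_2=(1,\,\theta^{-2}),\qquad C_3=(0,\,\theta^{-2}).$$
The difference of sensors 2 and 3 measures the random walk, so $\mathrm{OPT}=O(1)$.

A unit random walk observed with precision $\gamma$ from age $d$ on has error $d+(\sqrt{1+4/\gamma}-1)/2$. Thus the best cost of sensor 1 alone is of order $\theta^{-2/3}$. Without sensor 3, sensor 2 observes the walk in white noise with precision at most $\theta^4$. Hence sensor 1 is selected first.

A second sensor adds one unit of cost through the fusion delay. Sensor 3 gives nothing in return. By Lemma 2(ii) for the scalar walk, sensor 2 recovers only $O(\theta^2)$ in any design of cost $O(\theta^{-2/3})$. The heuristic therefore stops with ratio of order $\theta^{-2/3}$.

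## VII. Conclusions and Future Work

For reliable links and positive definite process noise, the Jordan structure of the plant determines which of three approximability regimes the design problem belongs to. In dimension three or more, and unless P = NP, an approximation scheme exists exactly for Lyapunov stable plants.

Several questions remain. We do not know whether type II plants admit a constant ratio, or whether their hardness persists under the law $b_i/\tau$. Our running times have large exponents, so practical algorithms with comparable guarantees are still needed. Finally, our algorithms do not cover packet losses, multi-rate sensors, or singular process noise.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* Condition on $x_{k-H-1}$ and on the data. The vector $(x_k,\dots,x_{k-H})$ is then Gaussian. Its precision is the form $E_\Gamma$ restricted to trajectories that vanish after age $H$. The precision of $x_k$ is the Schur complement, obtained by minimizing over $g_1,\dots,g_H$.

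Finitely supported trajectories are dense and $E_\Gamma$ is continuous, so these precisions decrease to $J(\Gamma)$ as $H\to\infty$. The trajectory $(\xi,0,0,\dots)$ shows that $J(\Gamma)\preceq Q^{-1}$. ∎

*Lemma 2.* For a scalar sequence $\varphi$,
$$\partial(\varphi g)_t=\varphi_{t+1}\,\partial g_t+(\varphi_t-\varphi_{t+1})g_t .\tag{1}$$

(i) Since $p\ge q$, the integer $m\doteq\lceil4p/q\rceil$ is at most $\min\{H,5p/q\}$. Let $E\doteq E_{\Gamma^{[0,H]}}(g)$, and let $E_t$ be its summand at age $t$. For $s\ge0$, put $h_t\doteq(1-t/m)_+\,g_{s+t}$. For $t<m$ we have $\Gamma(t)\preceq\Gamma^{[0,H]}(s+t)$, so (1) gives
$$|g_s|^2\le pE_\Gamma(h)\le2p\sum_{t=s}^{s+m-1}\Big(E_t+\frac{|g_t|^2}{qm^2}\Big).$$
Summing over $s$ yields $\|g\|^2\le2pmE+\|g\|^2/2$. Hence $\|g\|^2\le20p^2E/q$.

(ii) By (i), $E_{\Gamma'}(g)\ge E_\Gamma(g)-\delta\|g\|^2\ge(1-20\delta p^2/q)E_\Gamma(g)$.

(iii) Put $g'_t\doteq(1-t/H)_+\,g_t$. By (1) and the triangle inequality, $\sqrt{E_\Gamma(g')}\le\sqrt E+\|g\|/(H\sqrt q)$. Now apply (i). ∎

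## Appendix B. Proof of Theorem 2(a)–(c)

We use the following standard consequence of maximum-volume bases.

**Lemma 5.** *Every finite family of positive semidefinite $n\times n$ matrices has a subfamily of at most $n$ members, with sum $B$, such that every member is at most $n^2B$.*

*Proof.* Write each member as a sum of at most $n$ matrices $uu^T$. Among all the vectors $u$, choose a basis $b_1,b_2,\dots$ of their span with maximum volume. By Cramer's rule, every $u$ has coefficients in $[-1,1]$ in this basis. Hence $uu^T\preceq n\sum_jb_jb_j^T$. Take the members that own the basis vectors. ∎

### Part (a)

Here we may take $p=\operatorname{cost}(\Gamma)$. Lyapunov stability gives a matrix $X\succeq I$ with $A^TXA\preceq X$. Put $\beta\doteq\operatorname{tr}(XQ)$.

Delaying a whole profile by one step changes its covariance from $P$ to $P'=APA^T+Q$. By monotonicity, $P'\succeq P$. Therefore
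$$\operatorname{tr}(P'-P)\le\operatorname{tr}\big(X(P'-P)\big)\le\beta .$$

Let $s\doteq\lfloor\varepsilon p/\beta\rfloor$, and let $H$ be the least multiple of $s+1$ that is at least $5p/(q\varepsilon)$. Let $\mathcal T$ consist of the multiples of $s+1$ in $[0,H]$, so that $|\mathcal T|\le2+5\beta/(q\varepsilon^2)$. The profile $\Gamma^{\mathcal T}$ dominates $\Gamma^{[0,H]}$ delayed by $s$ steps. By Lemma 2(iii),
$$\operatorname{cost}(\Gamma^{\mathcal T})\le(1+\varepsilon)^2p+\beta s\le(1+4\varepsilon)p .$$
Replace $\varepsilon$ by $\varepsilon/4$. ∎

### Part (b)

Enlarging $p$ by a constant factor, we may assume that it is large. We first bound $J(\Gamma)$ by a short sum of the single-class matrices $J_s\doteq J(\Gamma^{\{s\}})$.

*Step 1: trajectories of low energy stay near a free motion.* Split $\mathbb R^n=X_s\oplus X_c\oplus X_u$ according to whether the eigenvalues have modulus less than, equal to, or greater than one. Let $B$ be the inverse of $A$ on $X_c\oplus X_u$. Since the plant is not of type III, the positive powers of $B$ are bounded, and so are its negative powers on $X_c$.

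Fix $\xi\ne0$ and put $\bar g_t\doteq B^t(\xi_c+\xi_u)$, so that $\partial\bar g=0$. Every trajectory with $g_0=\xi$ satisfies
$$|g_t-\bar g_t|^2\lesssim(1+t)W(g).\tag{2}$$
Indeed, the component of $g_t-\bar g_t$ in $X_c\oplus X_u$ is $-\sum_{k<t}B^{t-k}(\partial g_k)_{cu}$. Its component in $X_s$ is $\sum_{k\ge0}A^k(\partial g_{t+k})_s$. The Cauchy–Schwarz inequality bounds both.

*Step 2: one sequence per scale.* Choose a power of two $h=O(\log p)$ such that $|B^t\xi_u|\le|\xi|/p$ for all $t\ge h$ and all $\xi$. Choose a power of two $H=O(p)$ with $H\ge\max\{2h,4p/q\}$. Set
$$\mathcal A\doteq\{1,\dots,2h\}\cup\{4h,8h,\dots,2H\},\qquad E\doteq\sum_{s\in\mathcal A}\xi^TJ_s\xi+\frac{|\xi|^2}{p^2}.$$
For each $s\in\mathcal A$, pick a trajectory $g^s$ with $g^s_0=\xi$ and $E_{\Gamma^{\{s\}}}(g^s)\le E$.

For the early ages, put $u^h_0\doteq\xi$ and $u^h_t\doteq g^t_t$ for $1\le t\le2h$. By (2), wherever these quantities are defined,
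$$|u^h_t|^2_{\Gamma(t)}\le E,\qquad|u^h_t-\bar g_t|^2\lesssim hE,\qquad|\partial u^h_t|^2\lesssim hE.\tag{3}$$

Now let $\sigma\in\{2h,4h,\dots,H\}$. On $X_c$, the operator $B^{-2\sigma}$ is bounded uniformly in $\sigma$ and lies in the span of $I,B,\dots,B^{n-1}$. Hence there are real coefficients $\alpha_j=O(1)$ with $\sum_{j=0}^{n-1}\alpha_jB^{2\sigma+j}=I$ on $X_c$. Put
$$u^\sigma_t\doteq\sum_{j=0}^{n-1}\alpha_j\,g^{2\sigma}_{t+2\sigma+j}.$$
Only ages at least $2\sigma$ of $g^{2\sigma}$ occur here. This gives the first bound below. The second follows from (2), the choice of the $\alpha_j$, and the choice of $h$:
$$W(u^\sigma)+\sum_t|u^\sigma_t|^2_{\Gamma(2\sigma)}\lesssim E,\qquad|u^\sigma_t-\bar g_t|^2\lesssim\sigma E\quad(h\le t\le2\sigma).\tag{4}$$

*Step 3: gluing.* Let $\varphi^\sigma$, for $\sigma\in\{h,2h,\dots,H\}$, be the piecewise linear partition of unity with these knots. It has $\varphi^h=1$ on $[0,h]$ and $\varphi^H=1$ on $[H,\infty)$. The trajectory $g\doteq\sum_\sigma\varphi^\sigma u^\sigma$ starts at $\xi$. By (1) and $\sum_\sigma\varphi^\sigma=1$,
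$$\partial g_t=\sum_\sigma\varphi^\sigma_{t+1}\,\partial u^\sigma_t+\sum_\sigma(\varphi^\sigma_t-\varphi^\sigma_{t+1})(u^\sigma_t-\bar g_t).$$
Each sum has at most two nonzero terms.

By (3) and (4), the first sum contributes $O((h^2+\log p)E)$ to $W(g)$. Between the knots $\sigma$ and $2\sigma$, the second has squared norm $O(E/\sigma)$ at each age. It therefore contributes $O(E\log p)$ in total.

On the support of $\varphi^\sigma$ we have $\Gamma^{[0,H]}(t)\preceq\Gamma(2\sigma)$. By convexity, (3), and (4), the measurement terms contribute $O(E\log p)$. Since $\xi$ was arbitrary,
$$J(\Gamma^{[0,H]})\precsim(\log^2p)\Big(\sum_{s\in\mathcal A}J_s+p^{-2}I\Big).$$

*Step 4: selection.* Lemma 2(iii) gives $J(\Gamma^{[0,H]})\succeq J(\Gamma)/6\succeq I/(6p)$. For large $p$, the term $p^{-2}I$ can thus be absorbed into the left side. Lemma 5 gives $\mathcal T\subseteq\mathcal A$ with $|\mathcal T|\le n$ and
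$$\sum_{s\in\mathcal A}J_s\preceq n^2|\mathcal A|\sum_{s\in\mathcal T}J_s\preceq n^3|\mathcal A|\,J(\Gamma^{\mathcal T}).$$
Since $|\mathcal A|=O(\log p)$, we obtain $J(\Gamma)\precsim(\log^3p)J(\Gamma^{\mathcal T})$. ∎

### Part (c)

Set $\mu\doteq\varepsilon q/(1+\|A\|)^2$ and $\delta\doteq\varepsilon q/(160\rho^2p^2)$. Define a profile by $\Omega(0)\doteq0$ and
$$\Omega(t)\doteq\big((\Gamma(t)+\delta I)^{-1}+\mu I\big)^{-1},\qquad t\ge1 .$$
For $t\ge1$,
$$|g_t|^2_{\Omega(t)}=\min_{\nu}\big\{|g_t-\nu|^2_{\Gamma(t)+\delta I}+|\nu|^2/\mu\big\}.$$
Given $g$, let $\nu_t$ be the minimizers, with $\nu_0=0$. Since $W(\nu)\le\varepsilon\|\nu\|^2/\mu$, the triangle and Cauchy–Schwarz inequalities give
$$W(g-\nu)\le(1+\varepsilon)\big(W(g)+\|\nu\|^2/\mu\big).$$
Thus $E_\Gamma(g-\nu)\le(1+\varepsilon)E_\Omega(g)$, and $P(\Omega)\preceq(1+\varepsilon)P(\Gamma)$.

Let $t_1\doteq1$, and let $t_{j+1}$ be the first age with $\Omega(t_{j+1})\not\preceq\rho\,\Omega(t_j)$, as long as one exists. Each step multiplies $\det\Omega$ by more than $\rho$. Since $(\delta^{-1}+\mu)^{-1}I\preceq\Omega(t)\preceq\mu^{-1}I$ for $t\ge1$, the set $\mathcal T\doteq\{t_j\}$ satisfies
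$$|\mathcal T|\le1+\frac{n\log(1+1/(\delta\mu))}{\log\rho}.$$

The profile equal to $\Gamma^{\mathcal T}(t)+\delta I$ for $t\ge1$ dominates $\Omega/\rho$. Its covariance is therefore at most $(1+\varepsilon)\rho P(\Gamma)$, which has norm at most $2\rho p$. By Lemma 2(ii), removing $\delta I$ loses at most the factor $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. ∎

## Appendix C. Proofs for Section IV

### Lemma 3

For each $j$, apply Lemma 5 to $\{G_{e,j}\}_{e\in D^*}$. It gives a sum $B_j\preceq G_j(D^*)$ of at most $n$ of these matrices, with $G_{e,j}\preceq n^2B_j$ for all $e\in D^*$. Enumerate the $S^{O(L)}$ possibilities for $(B_1,\dots,B_L)$. For each one, delete the modes that violate one of these inequalities. The remaining matrices $G_{e,j}$ vanish on $\ker B_j$.

Symmetric Gaussian elimination and scaling give a rational matrix $U_j$, with $\operatorname{rank}B_j$ columns, such that $I\preceq U_j^TB_jU_j\preceq4I$. Round the entries of $U_j^TG_{e,j}U_j$ to multiples of $\varepsilon/(2nN)$. These entries are bounded by $4n^2$, so the tuple of rounded sums over a design takes $(2N/\varepsilon)^{O(L)}$ values. Process the sensors one by one, keeping for each reachable value a design with least fusion delay.

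For the correct guess, the list contains a design $D$ with the same rounded sums as $D^*$ and with $F(D)\le F(D^*)$. Then $\|U_j^T(G_j(D)-G_j(D^*))U_j\|\le\varepsilon$. The columns of $U_j$ span a complement of $\ker B_j$, so
$$-\varepsilon B_j\preceq G_j(D)-G_j(D^*)\preceq\varepsilon B_j .$$
The claim follows from $B_j\preceq G_j(D^*)$. ∎

### Lemma 4

Add $\delta I$ to the profile at all ages $t\ge1$, with $\delta\doteq\min\{1,\varepsilon q/(40\bar p^2)\}$. By Lemma 2(ii), this changes $\min\{\operatorname{cost},\bar p\}$ by a factor at most $1+\varepsilon$. The new cost is $O(1/\delta)$, because $g_0=Ag_1+\partial g_0$. By Lemma 2(iii), at the price of a factor $1+O(\varepsilon)$, we may restrict to trajectories that vanish from some age $H=O(1/(\delta\varepsilon))$ on.

For $a<b$, minimize
$$\sum_{t=a}^{b-1}|\partial g_t|^2_{Q^{-1}}+\sum_{t=a+1}^b|g_t|^2_{\Gamma_D(t)+\delta I}$$
with $(g_a,g_b)$ prescribed. The result is a quadratic form in $2n$ variables. Its eigenvalues are $\gtrsim\delta$ and $\lesssim1+\max_t\|\Gamma_D(t)\|$.

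Adjacent intervals are joined by adding their forms and minimizing over the shared endpoint. This operation is monotone and homogeneous, so it does not amplify relative errors in the positive semidefinite order. The profile has $O(N)$ constant pieces, and repeated doubling yields the form for $[0,H]$ in $O(N\log H)$ operations. By the eigenvalue bounds, rounding to polynomially many bits after each operation keeps the total relative error below $\varepsilon$. Set $g_H=0$, invert, take the trace, and rescale $\varepsilon$. ∎

### Proposition 1

Let $\varepsilon$ be small. Here $A^{-1}$ has spectral radius less than one, so every trajectory satisfies
$$\sum_t|g_t-A^{-t}g_0|^2\lesssim W(g).\tag{5}$$
Moreover, $(A,c^T)$ is observable for every unit vector $c$. By compactness, uniformly in $c$,
$$|g_t|^2\lesssim(c^Tg_t)^2+(c^Tg_{t+1})^2+|\partial g_t|^2.\tag{6}$$

Let $D^*$ be optimal and $\Gamma\doteq\Gamma_{D^*}$. Choose $h=O(\log p)$ with $\sum_{t\ge h}\|A^{-t}\|^2\le1/p$. Let $a$ be the first age with $\operatorname{tr}\Gamma(a)>\varepsilon^2$, or $a\doteq h$ if no age up to $h$ qualifies.

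*Late ages.* Let $b\ge a$ and $E\doteq E_{\Gamma^{[0,b]}}(g)$. Using (6) in the first case and (5) in the second, we obtain
$$\sum_{t\ge a}|g_t|^2\lesssim\varepsilon^{-2}\big(E+|g_0|^2/p\big).$$
For a suitable $b=a+O(\varepsilon^{-3})$, some $s\in[a,b]$ therefore has $|g_s|^2/q\le\varepsilon(E+|g_0|^2/p)$. Setting $g$ to zero after age $s$ gives a trajectory of $\Gamma$-energy at most $E+|g_s|^2/q$. Since $I/p\preceq J(\Gamma)$,
$$(1-\varepsilon)J(\Gamma)\preceq(1+\varepsilon)J(\Gamma^{[0,b]}).\tag{7}$$

*Early ages.* Let $\Gamma'$ be any profile with $\|\Gamma'(a-1)\|\le2\varepsilon^2$, and put
$$Y(\Gamma')\doteq\sum_{t<a}(A^{-t})^T\Gamma'(t)A^{-t}.$$
By (5), the square roots of $\sum_{t<a}|g_t|^2_{\Gamma'(t)}$ and $|g_0|^2_{Y(\Gamma')}$ differ by $O(\varepsilon\sqrt{W(g)})$. Replacing the former quantity by the latter thus changes $E_{\Gamma'}(g)$ by a factor $1+O(\varepsilon)$.

*Algorithm.* With $F^*\doteq F(D^*)$, we have $P(\Gamma)\succeq A^{F^*}Q(A^{F^*})^T$, so $F^*=O(\log p)$. Guess $a$ and $F^*$. Give mode $e$ the profile $\Gamma_e\mathbf 1[t\ge d_e+F^*]$. Attach to the mode the values of this profile at ages $a-1,\dots,b$, together with its matrix $Y$.

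Lemma 3 yields a design $D$ that matches all these sums for $D^*$ within $1\pm\varepsilon$. Since $F(D)\le F^*$, its true profile dominates the one computed with $F^*$. The estimate for early ages and (7) give $J(\Gamma_D)\succeq(1-O(\varepsilon))J(\Gamma)$. Select a design by Lemma 4 and rescale $\varepsilon$. ∎

## Appendix D. Proof of Theorem 4

**Lemma 6 (Slot covering).** *Consider slots $1,\dots,K$ and at most $K$ jobs. Each job has a list of intervals of slots, all of the same length, and must choose one of them. For some absolute $\alpha_0>0$, it is NP-hard to distinguish instances where all slots can be covered from instances where at least $\alpha_0K$ slots always remain uncovered.*

*Proof.* Consider formulas with three literals per clause in which each variable occurs in exactly five clauses. By [16, Proposition 2.1.2], for some $\alpha_1>0$ it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\alpha_1$ fraction of the clauses.

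Given such a formula with $v$ variables, give each literal a block of five consecutive slots, so that $K=10v$. Assign the occurrences of a literal to distinct slots of its block. There are three kinds of jobs:

- a variable job covers the block of one of its two literals, which is declared false;
- a clause job covers the slot of one of its three occurrences;
- each of $10v/3$ further jobs covers any single slot.

The lengths of all jobs add up to $K$. A satisfying assignment gives a disjoint cover. Conversely, each violated clause covers a slot that a variable job already covers. Take $\alpha_0\doteq\alpha_1/6$. ∎

We may assume that $K$ is large. There are no fusion delays below, so it suffices to consider designs that activate every sensor.

The output matrices will have algebraic entries, which we round to polynomially many bits. By Lemma 2(ii), applied in both directions, this changes $\min\{\operatorname{cost},2p\}$ by a factor arbitrarily close to one, uniformly over designs. We therefore analyze the unrounded instances.

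Both parts use an eigenvector $u$ of $A$, taken real if its eigenvalue is real. Put $U\doteq\operatorname{span}\{\operatorname{Re}u,\operatorname{Im}u\}$, and let $A_U$ be the restriction of $A$ to $U$. Let $\Pi$ be the orthogonal projection onto $U^\perp$. With $y_t\doteq(I-\Pi)g_t$ and $z_t\doteq\Pi g_t$, invariance of $U$ gives
$$y_t=A_Uy_{t+1}+(I-\Pi)(Az_{t+1}+\partial g_t),\qquad z_0=\Pi(Az_1+\partial g_0).\tag{8}$$

### Part (a)

Choose $u\ne0$ and $v$ with $Au=\omega u$, $Av=\omega(v+u)$, and $|\omega|=1$.

**Lemma 7 (Dead reckoning).** *Suppose $\Gamma(t)=\gamma(t)\Pi$ for $t<H$. Then, for $2\le s\le H$,*
$$\operatorname{cost}(\Gamma)\gtrsim\Big(\frac1{s^3}+\frac{\gamma(s-1)}s\Big)^{-1}.\tag{9}$$
*If also $\Gamma(H)\succeq I$, then*
$$\operatorname{cost}(\Gamma)\lesssim H+\sum_{t=1}^{H-1}\frac1{\gamma(t)}.\tag{10}$$

*Proof.* The powers of $A_U$ are bounded, so (8) gives
$$|g_0|\lesssim|g_H|+\sum_{t=1}^{H-1}|z_t|+\sum_{t<H}|\partial g_t|.\tag{11}$$
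The Cauchy–Schwarz inequality yields (10).

For (9), fix a smooth function $\chi$ equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. Put $\varphi_t\doteq\chi(t/(s-1))$, $\psi_t\doteq\varphi_{t-1}-\varphi_t$, and
$$g_t\doteq\operatorname{Re}\big(\omega^{-t}(\varphi_tu+\psi_tv)\big).$$
Then $g_0=\operatorname{Re}u\ne0$, and $g_t=0$ for $t\ge s$. Moreover,
$$|\Pi g_t|\lesssim s^{-1},\qquad|\partial g_t|=\big|\operatorname{Re}\big(\omega^{-t}(\psi_t-\psi_{t+1})v\big)\big|\lesssim s^{-2}.$$
Hence $E_\Gamma(g)\lesssim s^{-3}+\gamma(s-1)/s$. ∎

For a large integer $\rho$, set
$$s_k\doteq\rho^{K+k},\qquad M\doteq s_0^3.\tag{12}$$
Slot $k$ corresponds to the ages $[s_{k-1},s_k)$.

A job of length $\ell$ becomes a sensor with information $(\tau\rho^\ell/M)\Pi$ and no communication delay. Its interval $[j,k]$ becomes the mode $\tau=s_{j-1}$, which has precision $s_k/M$. Add two single-mode sensors: one with information $(s_0/M)\Pi$ and delay $1$, and one with information $I$ and delay $s_K$. By (10), $p\doteq M^3$ is a valid bound.

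If all slots are covered, then $\gamma(t)\ge s_k/M$ throughout slot $k$. By (10), the cost is $O(KM)$.

If slot $k$ is uncovered, every chosen interval that starts by slot $k$ ends before it. Hence $\gamma(s_k-1)\le(K+1)s_{k-1}/M$. By (9) with $s=s_k$, the cost is $\gtrsim\rho M/K$.

The gap is $\gtrsim\rho/K^2$, while $\log p=9K\log\rho$. Take $\rho\doteq2^{K^b}$ for a fixed integer $b>1/\eta$. The reduction is polynomial, and the gap exceeds $2^{(\log p)^{1-\eta}}$ for large $K$. ∎

### Part (b)

A type II plant has an eigenvalue of modulus $r>1$. Let $u$ be its eigenvector. The exclusions in Definition 2 ensure that $U\ne\mathbb R^n$. Fix unit vectors $c\in U$ and $c_\perp\in U^\perp$. The pair $(A_U,c^T)$ is observable, so
$$G\doteq\sum_{t\ge0}(A_U^{-t})^Tcc^TA_U^{-t}$$
is positive definite on $U$.

If $\Gamma(t)\succeq\Pi$ for $t\ge1$, then (8) and the stability of $A_U^{-1}$ give
$$|z_0|^2+\sum_t|y_t-A_U^{-t}y_0|^2\lesssim E_\Gamma(g).\tag{13}$$

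*Construction.* Fix a small constant $\varepsilon>0$ and an integer $h$ with $r^{-2h}\le\varepsilon$. The map $rA_U^{-1}$ is $\pm1$ or is similar to a planar rotation. Its powers therefore return to any neighborhood of the identity with bounded gaps. We can thus compute ages $1\le t_1<\dots<t_K$, linearly bounded in $K$ and spaced by at least $h$, with
$$\|(rA_U^{-1})^{t_k}-I\|\le\varepsilon .$$
Put $t_{K+1}\doteq\infty$, $\Lambda\doteq\lceil K/\varepsilon^2\rceil$, and $\sigma\doteq r^{-t_K}/\Lambda$. The sensors are:

- a base sensor with information $\Pi$ and delay $1$;
- for each slot $k$, an auxiliary sensor with information $a_ka_k^T$ and delay $t_k$, where $a_k\doteq\sigma r^{t_k}c+\Lambda^kc_\perp$;
- for each job, a sensor whose interval $[j,k]$ is the mode with preprocessing delay $t_j$, no communication delay, and information $\Lambda^{2k+1}\Pi$.

The intervals of a job have equal length, so its noise decreases with its delay.

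For $\xi\in U$, put $m_{k,t}\doteq\sigma r^{t_k}c^TA_U^{-t}\xi$ and $\mu\doteq\sigma^2\xi^TG\xi$. The choice of the ages gives
$$\sum_{t=t_k}^{t_k+h-1}m_{k,t}^2=(1+O(\varepsilon))\mu,\qquad\sum_{t\ge t_k+h}m_{k,t}^2=O(\varepsilon)\mu.\tag{14}$$
Set $\kappa\doteq\operatorname{tr}(G^{-1})/(K\sigma^2)$, and note that $\kappa\gtrsim1/\varepsilon$.

*All slots covered.* Let $g$ have energy $E$, and take $\xi=y_0$. Then
$$m_{k,t}=a_k^Tg_t-\sigma r^{t_k}c^T(y_t-A_U^{-t}y_0)-\Lambda^kc_\perp^Tz_t .$$
Take Euclidean norms over the disjoint windows $[t_k,t_k+h)$. The first term on the right has norm at most $\sqrt E$. The second has norm $O(\sqrt E/\Lambda)$, by (13). The third has norm at most $\sqrt{E/\Lambda}$, because $z_t$ is measured with precision at least $\Lambda^{2k+1}$ in window $k$.

By (14), $K\sigma^2y_0^TGy_0\le(1+O(\varepsilon))E$. The $U$-block of the covariance thus has trace at most $(1+O(\varepsilon))\kappa$. The other diagonal block is $O(1)$ by (13). Hence the cost is at most $(1+O(\varepsilon))\kappa$.

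The same computation, using only the base sensor to bound $z_t$, shows that every instance admits a bound $p=O(\Lambda^{2K}/\sigma^2)$. This number has polynomial bit length.

*At least $\alpha_0K$ slots uncovered.* For $\xi\in U$, put $g_t\doteq A_U^{-t}\xi+\zeta_tc_\perp$. Here $\zeta_t\doteq-m_{k,t}/\Lambda^k$ if $t_k\le t<t_{k+1}$ and slot $k$ is uncovered, and $\zeta_t\doteq0$ otherwise. We bound the energy using (14).

- The term $W(g)$ and the base sensor contribute $O(\sum_t\zeta_t^2)=O(K\mu/\Lambda^2)$.
- In an uncovered slot $k$, the job sensors have total precision at most $K\Lambda^{2k-1}$. They contribute $O(K\mu/\Lambda)=O(\varepsilon)\mu$ there, and nothing at ages outside the uncovered slots.
- At ages $t\ge t_{k+1}$, auxiliary sensor $k$ contributes at most $2\sum_{t\ge t_{k+1}}(m_{k,t}^2+\Lambda^{2k}\zeta_t^2)=O(\varepsilon)\mu$.
- In its own slot, auxiliary sensor $k$ contributes nothing if the slot is uncovered, and at most $(1+O(\varepsilon))\mu$ otherwise.

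Thus $\xi^TJ\xi\le(1-\alpha_0+O(\varepsilon))K\sigma^2\xi^TG\xi$ on $U$. The $U$-block of $J^{-1}$ dominates the inverse of the $U$-block of $J$. The cost is therefore at least $\kappa/(1-\alpha_0+O(\varepsilon))$. For small $\varepsilon$, the gap exceeds $1+\varepsilon_0$ with $\varepsilon_0\doteq\alpha_0/2$. ∎

## Appendix E. Proof of Theorem 2(d)

We keep the notation $U$, $A_U$, and $\Pi$ of Appendix D. Let $|\mathcal T|\le L$.

For a type III plant, take a large integer $\rho$, set $H\doteq\rho^{2L+2}$, and let
$$\Gamma(t)\doteq\frac{\min\{t,H\}}H\,\Pi+\mathbf 1[t\ge H]\,I .$$
By (10), $\operatorname{cost}(\Gamma)\lesssim H\log H$. One of the $L+1$ intervals $[\rho^{j-1},\rho^j)$, $L+2\le j\le2L+2$, misses $\mathcal T$. Applying (9) with $s=\rho^j$ gives $\operatorname{cost}(\Gamma^{\mathcal T})\gtrsim\rho H$. Let $\rho\to\infty$.

Any other plant that is not Lyapunov stable has an eigenvalue of modulus $r>1$. For $t\ge1$, take
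$$\Gamma(t)\doteq\Pi+r^{2(\min\{t,K\}-K)}(I-\Pi).$$
Estimate (13) also holds when $U=\mathbb R^n$. It gives
$$Kr^{-2K}|y_0|^2\lesssim\sum_{t=1}^Kr^{2(t-K)}|A_U^{-t}y_0|^2\lesssim E_\Gamma(g),$$
and hence $\operatorname{cost}(\Gamma)\lesssim r^{2K}/K$. Under $\Gamma^{\mathcal T}$, the trajectory $A_U^{-t}\xi$ has energy $O(Lr^{-2K}|\xi|^2)$. Thus $\operatorname{cost}(\Gamma^{\mathcal T})\gtrsim r^{2K}/L$. Let $K\to\infty$. ∎

## Appendix F. Proof of Theorem 5

We reduce from 3-Partition. The input consists of positive integers $a_1,\dots,a_{3m}$ with sum $mB$ and $B/4<a_i<B/2$. Deciding whether they split into $m$ groups of sum $B$ is NP-hard even in unary encoding [17].

Put $K\doteq m(B+1)$ and $\rho\doteq\lambda^{4m+2}$ for a large integer $\lambda$. Define $s_k$, for all integers $k$, and $M$ by (12). The sensors are:

- for each $a_i$, an *item* that measures the first velocity with precision $\tau\rho^{a_i}/M$;
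- $m$ *separators*, each measuring the first velocity with precision $\tau\rho/M$ and the second with precision $\tau\rho^{B+1}/M$;
- a reference sensor with information $\tau I$ and communication delay $s_K-1$.

Items and separators have no communication delay. Since $\rho$ is a square, all output matrices can be taken rational with noise $(b_i/\tau)I$. The cost splits over the two axes, and Lemma 7 applies to each axis, with $\Pi$ the projection onto velocity. Taking every $\tau=1$ in (10) shows that $p\doteq M^3$ is valid.

*A partition exists.* Give the separators the delays $s_{j(B+1)}$, $0\le j<m$. They cover all slots on the second axis and leave $m$ gaps of length $B$ on the first. Fill these gaps with the items, and run the reference sensor with $\tau=1$.

No data younger than $s_0$ are available. However, $z_t-z_{t+1}=\Pi\,\partial g_t$ on each axis, so
$$\sum_{t<s_0}|z_t|\le\sum_{t=s_0}^{2s_0-1}|z_t|+s_0\sum_{t<2s_0}|\partial g_t| .$$
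Inserting this into (11) bounds the cost by $O(s_0^3+s_K+KM)=O(KM)$.

*No partition exists.* Consider any design that activates all sensors. By the pigeonhole principle, there is $j\in\{1,\dots,4m+1\}$ such that no delay of an item or separator lies in $[s_k\lambda^{j-1},s_k\lambda^j)$ for any integer $k$. Put $\sigma_k\doteq s_{k-1}\lambda^j$.

Say that a sensor with precision $\tau\rho^\ell/M$ on an axis *serves* $k$ on that axis if $\tau<\sigma_k\le\tau\rho^\ell$. It serves exactly $\ell$ consecutive integers, and the first of them depends only on $\tau$.

Suppose every $k\in\{1,\dots,K\}$ is served on both axes. On the second axis, the separators must then tile this set by blocks of length $B+1$. On the first axis, they serve the first index of each block. The items have total length $mB$, so they tile the $m$ remaining gaps. This is a partition, a contradiction.

Hence some $k\in\{1,\dots,K\}$ is unserved on some axis. On that axis, every item or separator with $\tau<\sigma_k$ has $\tau\rho^\ell<\sigma_k$. By the choice of $j$, it even has $\tau\rho^\ell<\sigma_k/\lambda$. Thus $\gamma(\sigma_k-1)\le4m\sigma_k/(\lambda M)$. Since $\sigma_k\le s_K$ and $\sigma_k^3\ge\lambda M$, (9) shows that the cost is $\gtrsim\lambda M/K$.

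The gap is $\gtrsim\lambda/K^2$, while $\log p=O(K^2\log\lambda)$. Taking $\lambda\doteq2^{K^b}$ for a fixed integer $b>2/\eta$ completes the proof. ∎
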